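# A Closer Look at Kernel DWD: Exact Learning Rates and a Strict Advantage over the SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance weighted discrimination (DWD) was designed to improve on the support vector machine (SVM). Wang and Zou proved that kernel DWD is Bayes risk consistent for every exponent $q$, but their theory separates neither DWD from the SVM nor one exponent from another. We show that these classifiers learn at different rates. Consider noise-free labels, two classes in $\mathbb R^d$ that touch along an arbitrary smooth surface, and a fixed Matérn kernel of smoothness $1/2\le\nu<(d-1)/2$. For $q<1$ we obtain the exact order of the error of DWD, namely $n^{-r(q)}$ with $r(q)=(d-1+2\nu)/\{(2+q)(d-1)+2\nu\}$. This requires a regularity condition, which we prove for all smooth problems when the fixed bandwidth is small enough. The hard-margin SVM, and DWD with $q>1$, cannot beat $n^{-r(1)}$. For sufficiently unbalanced classes, neither can the SVM with its penalty chosen by an oracle. For $\nu>1$ we also prove, at every bandwidth and without the regularity condition, that the error of the standard DWD ($q=1$) divided by that of the hard-margin SVM tends to zero.

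## 1 Introduction

When the training data are separable, a margin-based classifier is a rule for choosing one separating function among many. The SVM maximizes the smallest margin. DWD (Marron et al., 2007) minimizes the sum of the reciprocal margins, and the generalized DWD minimizes the sum of their $q$th powers. The hope behind DWD was that a rule using all observations would predict better than a rule resting on the support vectors alone.

Theory has said little about this hope when the dimension is fixed and the sample grows. Existing comparisons let the dimension diverge (Hall et al., 2005; Huang and Yang, 2019). Wang and Zou (2015) started the fixed-dimension theory by proving that kernel DWD is Bayes risk consistent. They expected DWD and the SVM with a common kernel to behave alike, and they found no special merit in $q=1$. Their argument, like later work on related losses (Fan and Xiang, 2019), bounds the error by an excess surrogate risk. Such upper bounds cannot rank two methods.

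The closest work on learning rates concerns the SVM. For classes that touch along a plane or a sphere, Paccolat et al. (2021) derived the exponent $r(1)$ for $\nu<1$ by a scaling argument and confirmed it numerically. In a Gaussian feature model, Cui et al. (2023) found that the rate of the SVM stops improving once the target belongs to the reproducing kernel Hilbert space (RKHS). Ji et al. (2020) showed that gradient descent on a loss with a polynomial tail follows the regularization path, which here ends at DWD. They noted that the limit can have a poor margin and asked about the consequences for sample complexity. Wang et al. (2022) showed that such losses help when combined with importance weights under label shift.

In this paper we prove that DWD has a faster learning rate than the SVM with the same kernel. There are three results.

1. For $q<1$, the error of DWD has exact order $n^{-r(q)}$ on smooth boundaries of any shape (Theorem 1 and Lemma 1).
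2. The hard-margin SVM and DWD with $q>1$ have error at least of order $n^{-r(1)}$. For unbalanced classes the same holds along the whole SVM solution path (Theorem 2).
3. For $\nu>1$, the standard DWD beats $n^{-r(1)}$ by a power of $\log n$, and a range of smaller exponents beat it by a power of $n$. No condition on the bandwidth is needed (Theorem 3).

Thus, for $\nu>1$, the original choice $q=1$ is the largest exponent that beats $n^{-r(1)}$. As a quick illustration, Table 1 gives the exponents for the Laplace kernel.

| | SVM (at best) | DWD, $q=0.5$ | DWD, $q\downarrow0$ |
|---|---|---|---|
| $d=4$ | 0.400 | 0.471 | 0.571 |
| $d=10$ | 0.357 | 0.426 | 0.526 |
| $d\to\infty$ | 1/3 | 2/5 | 1/2 |

*Table 1. The exponent $r$ in the error $n^{-r}$ of the hard-margin classifiers.*

Section 2 reviews the classifiers and fixes the setting. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

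## 2 Review of the Kernel SVM and DWD

### 2.1 The classifiers

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, and let $P_n$ denote the sample average. The error of $f$ is $R(f)=P(Y\ne\operatorname{sign}f(X))$. Let $\mathcal H$ be the RKHS of a kernel $K$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For separable data, the generalized kernel DWD is

$$\hat f_q=\arg\min\Big\{\sum_{i=1}^n (y_if(x_i))^{-q}:\ \|f\|\le1,\ y_if(x_i)>0\ \text{for all } i\Big\}.$$

It has no penalty parameter. Put $\phi(u)=u^{-q}/q$ for $u>0$ and $\phi(u)=\infty$ otherwise. By homogeneity, for every $\Lambda>0$ the minimizer of

$$\tfrac12\|f\|^2+\Lambda^{-1}P_n\phi(Yf)\tag{2.1}$$

is a positive multiple of $\hat f_q$. Writing $u=Yf$ and $\alpha=u^{-q-1}/\Lambda$, this minimizer satisfies

$$\langle f,h\rangle=P_n[\alpha Yh]\qquad\text{for all }h\in\mathcal H.\tag{2.2}$$

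The SVM $\hat f^{\rm svm}_\lambda$ minimizes $P_n[1-Yf]_++\lambda\|f\|^2$, and $\lambda=0$ denotes the hard-margin SVM. Our statements about the SVM hold with or without an unpenalized intercept.

**Remark 1.** Wang and Zou (2015) minimize $P_nV_q(Yf)+\lambda\|f\|^2$, where $V_q$ is convex and equals a multiple of $\phi$ on $(q/(q+1),\infty)$. As $\Lambda\to0$, all margins of the minimizer of (2.1) diverge. Hence their classifier coincides with $\hat f_q$ for all small $\lambda$, and their algorithm computes it.

### 2.2 The kernel and the data

We take $K$ to be the Matérn kernel with smoothness $\nu$ and fixed bandwidth $\sigma$. Then $\mathcal H$ is the Sobolev space $H^m(\mathbb R^d)$, where

$$\|f\|=\|(1-\sigma^2\Delta)^{m/2}f\|_{L^2},\qquad m=\nu+d/2.$$

We write $s=m-1/2$. **Throughout, $d\ge4$ and $1/2\le\nu<(d-1)/2$**, so that $2\le s<d-1$. This covers the Laplace kernel ($\nu=1/2$) for $d\ge4$, the case $\nu=3/2$ for $d\ge5$, and the case $\nu=5/2$ for $d\ge7$.

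**Condition A.** There is a bounded open set $D$ with $C^\infty$ boundary $\Gamma$ such that $Y=1$ exactly when $X\in D$. The density $\varrho$ of $X$ is bounded, has compact support $\mathcal X$, and is bounded away from zero near $\Gamma$.

Condition A is always in force. The Bayes error is zero, but there is no gap between the classes. Choose a small $t_0>0$ and $t\in C_c^\infty(\mathbb R^d)$ such that $t$ is the signed distance to $\Gamma$, positive in $D$, on the *tube* $\{\operatorname{dist}(x,\Gamma)\le t_0\}$, and $Yt\ge t_0$ on the rest of $\mathcal X$. Then $Yt=|t|$ on $\mathcal X$. We write points of the tube as $(z,t)$ with $z\in\Gamma$.

We write $Z_n=\Omega_P(a_n)$ if $a_n/Z_n=O_P(1)$, and $Z_n\asymp_Pa_n$ if also $Z_n=O_P(a_n)$.

## 3 Learning Rates

Define

$$r(q)=\frac{d-1+2\nu}{(2+q)(d-1)+2\nu},\qquad\varepsilon_q=n^{-r(q)}.$$

### 3.1 The exact rate for $q<1$

For $q<1$ we have $E|t(X)|^{-q}<\infty$. Therefore the population problem

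$$f_q=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|^2+E\phi(Yf(X))$$

has a unique solution. It has the correct sign almost surely, so it vanishes on $\Gamma$. We call $f_q$ *regular* if $c|t|\le Yf_q\le C|t|$ on $\mathcal X$ for some $c,C>0$.

**Lemma 1.** *Let $0<q<1$. Then $f_q$ is regular in each of the following cases.*

1. *$\mathcal X$ is the closure of an open set with $C^\infty$ boundary, $\varrho$ is bounded away from zero on $\mathcal X$ and Lipschitz on each class, and $\sigma\le\sigma_0$. Here $\sigma_0>0$ depends only on the distribution, $\nu$ and $q$.*
2. *$\mathcal X$ is a spherical shell, $\Gamma$ is a concentric sphere, $\varrho$ is radial and bounded away from zero on $\mathcal X$, and $\sigma$ is arbitrary.*

**Theorem 1.** *Let $0<q<1$ and $q\le1-2(1-\nu)/d$. If $f_q$ is regular, then*

$$R(\hat f_q)\asymp_P n^{-r(q)}.$$

The second restriction on $q$ is void for $\nu\ge1$. For the Laplace kernel it reads $q\le1-1/d$.

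**Remark 2.** The noise-free minimax rate for a boundary with $\beta$ derivatives is $n^{-\beta/(\beta+d-1)}$ (Mammen and Tsybakov, 1995). Our exponent corresponds to $\beta=2s/(1+q)$. Functions in $\mathcal H$ have $s$ derivatives along $\Gamma$, so DWD can exploit almost twice the smoothness of its kernel. A similar doubling is known for kernel interpolation (Schaback, 1999). Our proof borrows the underlying Aubin–Nitsche duality idea.

### 3.2 The SVM and DWD with $q>1$

**Theorem 2.**

1. *$R(\hat f^{\rm svm}_0)=\Omega_P(n^{-r(1)})$, and $R(\hat f_q)=\Omega_P(n^{-r(1)})$ for every $q>1$.*
2. *Fix the kernel and the two class-conditional distributions. There is $\pi_0>0$ such that, if $0<P(Y=-1)\le\pi_0$, then*
$$\inf_{\lambda\ge0}R(\hat f^{\rm svm}_\lambda)=\Omega_P(n^{-r(1)}).$$

The hard-margin exponent is the one predicted by Paccolat et al. (2021). We prove the bound because the comparison needs it. Part (2) covers every rule for choosing $\lambda$, including cross-validation.

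### 3.3 The standard DWD

The next result uses only Condition A.

**Theorem 3.** *Let $\nu>1$ and let $\sigma$ be arbitrary.*

1. *If $1/\min(\nu,2)<q<1$, then $R(\hat f_q)=O_P(n^{-r(1)-c})$ for some $c=c(d,\nu,q)>0$.*
2. *The standard DWD satisfies $R(\hat f_1)=O_P\big(n^{-r(1)}(\log n)^{-1/10}\big)$.*

Combining the theorems gives the comparison.

**Corollary.** *Under the assumptions of Theorem 1 or Theorem 3,*

$$R(\hat f_q)/R(\hat f^{\rm svm}_0)\to0\quad\text{in probability},$$

*at a polynomial rate when $q<1$. If the classes are unbalanced as in Theorem 2(2), the denominator can be replaced by $\inf_\lambda R(\hat f^{\rm svm}_\lambda)$.*

**Remark 3.** The following heuristic explains the transition at $q=1$. A layer of width $\delta$ around $\Gamma$ holds about $n\delta$ points, spaced $\ell=(n\delta)^{-1/(d-1)}$ apart. Bending $f$ to give them margin $\delta$ costs squared norm $\delta^2\ell^{-2s}$ and causes error of order $\delta$. The share of the DWD objective at stake in this layer is $\delta^{1-q}$ for $q<1$, is $1/\log n$ for $q=1$, and is constant for $q>1$. For the SVM the whole objective is at stake. Equating the cost with this share gives the rates. Observations far from the boundary therefore act as a regularizer for DWD.

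## 4 Discussion

We have shown that the exponent of DWD controls its learning rate, and that DWD with $q\le1$ can outperform the SVM by an unbounded factor. This supports the original motivation for DWD in fixed dimension. It also addresses the question of Ji et al. (2020): a polynomial tail can give a smaller margin and yet a polynomially smaller sample complexity.

The results have limits. They concern noise-free labels, and they compare the methods at a common fixed kernel. The comparison with the tuned SVM is proved only for unbalanced classes and the unweighted hinge loss. We have not identified the exact power of $\log n$ at $q=1$, nor the exact rate when $f_q$ is not regular.

## Appendix: technical proofs

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$. "With high probability" means with probability tending to one. Let $\|g\|_\Gamma$ be the $L^2(\Gamma)$ norm of the trace of $g$, and let $\mathcal H_0=\{g\in\mathcal H:g|_\Gamma=0\}$.

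We use standard facts on Sobolev spaces (Triebel, 1983) and pseudodifferential operators (Taylor, 2011, Chapter 7). In particular, for $k>0$ the trace maps $H^{k+1/2}(\mathbb R^d)$ onto $H^k(\Gamma)$, and smooth functions vanishing on $\Gamma$ are dense in $\mathcal H_0$. Sobolev embedding along the normals gives, for $0<\theta<1$,

$$\|g(\cdot,t)-g(\cdot,0)\|_{L^2(\Gamma)}\lesssim|t|^\theta\|g\|_{H^{\theta+1/2}},\qquad\Big\|\sup_{|t|\le t_0}|\partial_tg|\Big\|_{L^2(\Gamma)}\lesssim\|g\|.\tag{A.1}$$

Put $\ell(\delta)=(n\delta)^{-1/(d-1)}$. For $0<q\le1$, the definition of $r(q)$ gives

$$\ell(\varepsilon_q)^{2s}=\varepsilon_q^{1+q},\qquad\varepsilon_q\le\ell(\varepsilon_q)^2.\tag{A.2}$$

### Auxiliary lemmas

**Lemma 2.** *If $v\perp\mathcal H_0$ and $0<\theta<s$, then $\|v\|_{H^{\theta+1/2}}\lesssim\|v\|_\Gamma^{1-\theta/s}\|v\|^{\theta/s}$.*

*Proof.* Let $A=(1-\sigma^2\Delta)^m$. The trace is onto, so $v=A^{-1}\mathrm{tr}^*\psi$ for some $\psi\in H^{-s}(\Gamma)$. Then $v|_\Gamma=S\psi$ with $S=\mathrm{tr}\,A^{-1}\mathrm{tr}^*$.

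In coordinates that flatten $\Gamma$, the symbol of $S$ is obtained by integrating the symbol of $A^{-1}$ over the normal frequency. Hence $S$ is elliptic of order $1-2m=-2s$. It is injective because $A^{-1}$ is positive definite. Therefore $\|\psi\|_{H^{\theta-2s}}\lesssim\|v|_\Gamma\|_{H^\theta}$. The dual of the trace theorem gives $\|v\|_{H^{\theta+1/2}}\lesssim\|\psi\|_{H^{\theta-2s}}$. Now interpolate $H^\theta(\Gamma)$ between $L^2(\Gamma)$ and $H^s(\Gamma)$. ∎

Cover $\Gamma$ by finitely many coordinate cubes, and cut each into congruent subcubes of side between $\rho/2$ and $\rho$. We call these the *$\rho$-cells*, and write $\operatorname{avg}$ for the average over them.

**Lemma 3.** *For $g\in\mathcal H$ and each $\rho$-cell $Q$ there is a polynomial $p_Q(z,t)$ of degree less than $m$ with the following property. On $Q\times[-\rho,\rho]$ put*

$$e_Q=\sup|g-p_Q|+\rho^{1/2}[g-p_Q]_{C^{1/2}},\qquad k_Q=\sup|\partial_tp_Q|.$$

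*Then $\operatorname{avg}e_Q^2\lesssim\rho^{2s}\|g\|^2$ and $\operatorname{avg}k_Q^2\lesssim\|g\|^2$.*

*Proof.* The Bramble–Hilbert lemma (see Dupont and Scott, 1980, for fractional orders) and Sobolev embedding give $e_Q\lesssim\rho^\nu|g|_{H^m(Q\times[-\rho,\rho])}$. The squares of these seminorms sum to at most $C\|g\|^2$, and the number of cells has order $\rho^{1-d}$. This proves the first bound.

By equivalence of norms on polynomials, $\rho k_Q$ is bounded by a constant times the root mean square of $p_Q(z,t)-p_Q(z,0)$. This difference is at most $2e_Q+\rho\sup_t|\partial_tg(z,t)|$ in absolute value. The second bound follows from (A.1). ∎

In Lemmas 4–6, let $0<q\le1$, $\varepsilon=\varepsilon_q$ and $\ell=\ell(\varepsilon)$. Let $f_0$ be a fixed function with $|f_0|\le C_0|t|$ on the tube.

**Lemma 4.** *There is $\Psi\in\mathcal H$ such that $|\Psi|\le1$, $y_i\Psi(x_i)=1$ whenever $|t(x_i)|\le\varepsilon$, and $\|\Psi\|=O_P(\ell^{-s})$. In particular, for $q=1$ the function $f^\sharp=2t+\varepsilon_1\Psi$ satisfies*

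$$\|f^\sharp\|=O_P(1),\qquad y_if^\sharp(x_i)\ge\max(\varepsilon_1,|t(x_i)|)\quad\text{for all }i.\tag{A.3}$$

*Proof.* Let $I=\{i:|t(x_i)|\le\varepsilon\}$. For $i\in I$, let $2\rho_i$ be the smaller of $\ell$ and the distance from $x_i$ to the nearest other point indexed by $I$. Take a smooth $0\le\psi\le1$ supported in the open unit ball with $\psi(0)=1$, and set

$$\Psi(x)=\sum_{i\in I}y_i\psi((x-x_i)/\rho_i).$$

The supports are disjoint, so $\|\Psi\|^2\lesssim\sum\rho_i^{-2\nu}$. This is immediate for integer Sobolev orders and follows for the others by interpolation.

Given $x_i$, we have $P(\rho_i\le\rho)\lesssim n\varepsilon\rho^{d-1}=(\rho/\ell)^{d-1}$. Since $2\nu<d-1$, it follows that $E\|\Psi\|^2\lesssim n\varepsilon\,\ell^{-2\nu}=\ell^{-2s}$. Finally, $\ell^s=\varepsilon_1$ when $q=1$, which gives (A.3). ∎

**Lemma 5.** *Uniformly over $g\in\mathcal H$ such that $f_0+g$ separates the sample, the average over $\ell$-cells satisfies*

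$$\operatorname{avg}\ \sup_Q|g(\cdot,0)|^2\le O_P(\varepsilon^2)+O_P(\ell^{2s}+\varepsilon^2\log^2n)\|g\|^2.$$

*Proof.* Cut each $Q$ into a fixed number of subcubes, so small that every polynomial of degree less than $m$ oscillates on each by at most half its supremum norm on $Q$. Let $D_Q$ be the least $\delta$ such that above every subcube there are sample points with $0<t\le\delta$ and with $-\delta\le t<0$. Then $P(D_Q>y\varepsilon)\lesssim e^{-cy}$ for $y\varepsilon\le t_0$. Hence $\max D_Q\lesssim\varepsilon\log n=o(\ell)$ with high probability, and $\operatorname{avg}D_Q^2=O_P(\varepsilon^2)$.

Put $w_Q=e_Q+(k_Q+C_0)D_Q$. Separation implies that every subcube contains a point where $p_Q(\cdot,0)\ge-w_Q$ and a point where $p_Q(\cdot,0)\le w_Q$. Thus $\sup_Q|p_Q(\cdot,0)|\le2w_Q$ and $\sup_Q|g(\cdot,0)|\le3w_Q$. Apply Lemma 3. ∎

The next lemma says that an accurate classifier must have many small training margins.

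**Lemma 6.** *There are $M,c_1,\delta_0>0$ such that, for each $\kappa\in(0,1)$, there is $\eta>0$ for which the following holds with high probability. Suppose that $f=f_0+g+\text{constant}$, that $\|g\|\le\min(1,\varepsilon^{(1-q)/2}/\kappa)$, and that $R(f)\le\eta\varepsilon$. Then*

$$P_n(0<t\le\delta,\ |f|<M\delta)\ge c_1\delta\qquad\text{for all }\delta\in[\kappa\varepsilon,\delta_0].$$

*The constants $M,c_1,\delta_0$ depend on $\varrho$ only through its lower bound on the positive side of the tube.*

*Proof.* After adjusting constants, it suffices to treat dyadic $\delta$. Use the $\rho$-cells of one coordinate cube, with $\rho=\max(\ell(\delta),\delta^{1/s})$.

Call $Q$ *occupied* if $Q\times(0,\delta]$ holds at least $cn\delta\rho^{d-1}$ sample points. Since $n\delta\rho^{d-1}\ge1$, for small $c$ each cell is occupied with probability at least some $4c_2>0$. With high probability, a fraction at least $3c_2$ is occupied for every $\delta$. Indeed, $n\delta$ exceeds a power of $n$, so either the number of cells or the mean count does too. In the first case apply Chebyshev's inequality to the negatively correlated indicators. In the second apply Chernoff's bound.

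By Lemma 3 there is a constant $M_0$ such that, outside a fraction $c_2$ of the cells,

$$k_Q\le M_0,\qquad e_Q\le M_0\rho^s\|g\|\le L\delta.$$

For $\delta\ge\varepsilon_1$ we can take $L=M_0$. For $\delta<\varepsilon_1$, (A.2) gives an $L$ depending on $\kappa$. Since $\delta/\rho\le\delta^{1/2}$, in both cases $L(2\delta/\rho)^{1/2}\le1/2$ for large $n$, with $\delta_0$ chosen independently of $\kappa$.

Take a cell satisfying these bounds, and absorb the constant in $f$ into $g$ and $p_Q$. Let $N$ be the maximum of $|g|$ on $Q\times[-\delta,\delta]$, attained at $(z',t')$. Suppose that $N>M_1\delta$, where $M_1=2(2M_0+1+C_0)$. The polynomial $p_Q(\cdot,0)$ is bounded by $C_LN$, so its Lipschitz constant is at most $C'_LN/\rho$. For small $c_L>0$, $|z-z'|\le c_L\rho$ and $|t|\le\delta$, we obtain

$$|g(z,t)-g(z',t')|\le2M_0\delta+N/4+\delta<N-C_0\delta.$$

So $f$ has a constant strict sign on this set and misclassifies one side of it. The cell contributes at least $c_\kappa\delta\rho^{d-1}$ to $R(f)$. For small $\eta$, at most a fraction $c_2$ of the cells can do so.

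There remains a fraction $c_2$ of cells that are occupied and satisfy $|f|\le(M_1+C_0)\delta$ on $Q\times[-\delta,\delta]$. They contain at least a constant times $n\delta$ sample points with $0<t\le\delta$. ∎

### Proof of Lemma 1

We first record two facts about a function $F\in H^m_{\rm loc}(\mathbb R)$. Since $m\ge5/2$, it is locally $C^{1,\gamma}$ for every $\gamma<1$.

(a) If $|F|^{-q-1}$ is integrable on a closed interval, then $F$ has no zero there.

(b) If $F(0)=0$ and $|t||F|^{-q-1}$ is integrable near zero, then $F'(0)\ne0$. Otherwise $|F|\lesssim|t|^{1+\gamma}$ with $(1+\gamma)(1+q)\ge2$, and the integral diverges.

**Part (2).** By uniqueness $f_q$ is radial, and its profile is in $H^m_{\rm loc}(0,\infty)$. Perturbing $f_q$ by positive multiples of $t$ gives $E[|t||f_q|^{-q-1}]\le\langle f_q,t\rangle$. Facts (a) and (b) give regularity.

**Part (1).** We show that $f_q$ is nearly one-dimensional at the scale of the bandwidth. Dilate space by $1/\sigma$, keeping the names $\Gamma$ and $\mathcal X$ for the dilated sets. Up to a positive factor, $f_q$ becomes the minimizer $f$ of

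$$\tfrac12\|f\|^2+\int\phi(Yf)\,p,\qquad p(x)=\varrho(\sigma x),$$

where the norm now has bandwidth one. Constants below do not depend on $\sigma$. Let $\tilde t\in C_c^\infty$ have uniformly bounded derivatives of every order, with $Y\tilde t$ comparable to $\min(1,\operatorname{dist}(\cdot,\Gamma))$ on $\mathcal X$. We must show that $u=Yf$ is comparable to $|\tilde t|$ on $\mathcal X$.

*Local bounds.* For any centre $x_0$, put $\omega(x)=(1+\eta^2|x-x_0|^2)^{-d}$. With $A=(1-\Delta)^m$, the operator $\omega A\omega^{-1}-A$ has order $2m$ and symbol seminorms $O(\eta)$. Fix $\eta$ so small that

$$|\langle g,\omega^2h\rangle-\langle\omega g,\omega h\rangle|\le\tfrac12\|\omega g\|\|\omega h\|.$$

Let $\bar f$ have finite objective, and put $\bar u=Y\bar f$. Perturbing $f$ by small positive multiples of $\omega^2(\bar f-f)$ and using monotone convergence gives

$$\langle f,\omega^2(\bar f-f)\rangle\ge\int\omega^2u^{-q-1}(\bar u-u)\,p\ge\int\omega^2\{\phi(u)-\phi(\bar u)\}\,p.\tag{A.4}$$

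Take $\bar f=\tilde t$. The outer inequality bounds the first two terms below, and the first inequality then bounds the third:

$$\|\omega f\|^2+\int\omega^2u^{-q}p+\int\omega^2|\tilde t|\,u^{-q-1}p\lesssim1.\tag{A.5}$$

*Tangential derivatives.* Take a smooth compactly supported vector field $V_0$ tangent to the original $\Gamma$ and $\partial\mathcal X$, and put $V(x)=V_0(\sigma x)$. Its flow $T$ at time $0<\tau\le1$ preserves both classes. The function $\bar f=f\circ T$ solves the same problem as $f$, but with weight and inner product

$$\bar p=(p\circ T)\det DT=p\{1+O(\tau\sigma)\},\qquad\langle g,h\rangle_T=\langle g\circ T^{-1},h\circ T^{-1}\rangle.$$

The $\tau$-derivative of this inner product is given by $[A,V]-(\operatorname{div}V)A$, an operator of order $2m$ with symbol seminorms $O(\sigma)$. Hence

$$|\langle g,\omega^2h\rangle_T-\langle g,\omega^2h\rangle|\lesssim\tau\sigma\|\omega g\|\|\omega h\|.$$

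Add the first inequality of (A.4) to its counterpart for $\bar f$. This gives

$$\tfrac12\|\omega(\bar f-f)\|^2\le C\tau\sigma\|\omega(\bar f-f)\|+\int\omega^2(\bar u^{-q-1}\bar p-u^{-q-1}p)(\bar u-u).$$

The last integrand is positive only where $\bar u/u=1+O(\tau\sigma)$, and there it is $O(\tau^2\sigma^2\omega^2u^{-q}p)$. By (A.5), $\|\omega(\bar f-f)\|\lesssim\tau\sigma$. Letting $\tau\to0$ yields $\|\omega Vf\|\lesssim\sigma$.

*Passage to the limit.* Let $\sigma\to0$, with arbitrary centres $x_0\in\mathcal X$. Use dilated tubular coordinates $(z,t)$ if the original centre is near $\Gamma$ or $\partial\mathcal X$, and Cartesian coordinates otherwise. On bounded neighbourhoods of $x_0$, the function $f$ is bounded in $H^m$, and $\partial_zf\to0$ in $H^m$. For small $\gamma>0$,

$$\int|\xi|^{2+2\gamma}(1+|\xi|^2)^{-m}(1+|\xi_z|^2)^{-1}\,d\xi<\infty,$$

because $m>3/2$ and $m>d/2$. By Cauchy–Schwarz, $f$ is locally bounded in $C^{1,\gamma}$.

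A subsequence therefore converges locally in $C^1$ to a function $F(t)\in H^m_{\rm loc}(\mathbb R)$. By (A.5) and Fatou's lemma, (a) applies on the limiting support away from $\Gamma$, and (b) applies at $\Gamma$. So every limit point of $u(x_0)/|\tilde t(x_0)|$ is finite and positive. The centres were arbitrary, which proves regularity for all small $\sigma$. ∎

### Proof of Theorem 1

Write $\varepsilon=\varepsilon_q$ and $\ell=\ell(\varepsilon)$. Let $f$ minimize (2.1) with $\Lambda=1$. Put

$$g=f-f_q,\qquad u_0=Yf_q,\qquad\alpha_0=u_0^{-q-1}1\{|t|>\varepsilon\},$$

$$\|h\|_*^2=\|h\|^2+\ell^{-2s}\|h\|_\Gamma^2,\qquad G(h)=P_n[\alpha_0Yh]-\langle f_q,h\rangle.$$

**Step 1.** We show that, uniformly in $h\in\mathcal H$,

$$|G(h)|\le O_P(\varepsilon^{(1-q)/2})\|h\|_*.\tag{A.6}$$

Regularity allows two-sided perturbations of $f_q$ by smooth functions vanishing on $\Gamma$. Thus $\langle f_q,h\rangle=E[u_0^{-q-1}Yh]$ for such $h$. By (A.1) and density, this extends to $\mathcal H_0$. Write a general $h$ as $h_0+v$ with $h_0\in\mathcal H_0$ and $v\perp\mathcal H_0$. Since $f_q\in\mathcal H_0$,

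$$G(h)=(P_n-E)[\alpha_0Yh]+E[\alpha_0Yv]-E[u_0^{-q-1}Yh_0\,1\{|t|\le\varepsilon\}].$$

By (A.1), the third term is $O(\varepsilon^{1-q}\|h\|)$.

For the second term take $\theta=q/2$. Lemma 2 gives $\|v\|_{H^{\theta+1/2}}\lesssim\ell^{s-\theta}\|h\|_*$, which also bounds $v$ in $L^2$ off the tube. By (A.1) and (A.2),

$$E[\alpha_0|v|]\lesssim\ell^s\|h\|_*\int_\varepsilon^1t^{-q-1}\{1+(t/\ell)^\theta\}\,dt\lesssim\varepsilon^{-q}\ell^s\|h\|_*=\varepsilon^{(1-q)/2}\|h\|_*.$$

For the first term, the Gagliardo–Nirenberg inequality on $\Gamma$ gives $\sup_\Gamma|h|\lesssim\ell^\nu\|h\|_*$. With $\gamma=\min(\nu,(1+q)/2)$, Hölder continuity then gives $|h|\lesssim(\ell^\nu+|t|^\gamma)\|h\|_*$ on $\mathcal X$. The first term is an average of independent centred functionals on the Hilbert space $(\mathcal H,\|\cdot\|_*)$. Its expected squared norm is at most

$$\frac Cn\int_\varepsilon^1t^{-2q-2}(\ell^{2\nu}+t^{2\gamma})\,dt\lesssim\frac{\varepsilon^{-2q-1}\ell^{2\nu}}n=\varepsilon^{1-q},$$

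where we used $\varepsilon^{2\gamma}\le\ell^{2\nu}=n\varepsilon^{2+q}$. This proves (A.6).

**Step 2.** Taking $h=g$ in (2.2) gives

$$\|g\|^2+P_n[(\alpha-\alpha_0)(u_0-u)1\{|t|>\varepsilon\}]=G(g)+P_n[\alpha(u-u_0)1\{|t|\le\varepsilon\}].\tag{A.7}$$

Both terms on the left are nonnegative. By convexity $\alpha(u-u_0)\le\phi(u_0)$, so the last term is $O_P(\varepsilon^{1-q})$. Since $\varepsilon\log n=o(\ell^s)$, Lemma 5 gives $\|g\|_\Gamma\le O_P(1)(\varepsilon+\ell^s\|g\|)$. Hence $\|g\|_*\le O_P(1)(\varepsilon^{(1-q)/2}+\|g\|)$. By (A.6), both terms on the left of (A.7) are $O_P(\varepsilon^{1-q})$. In particular,

$$\|g\|=O_P(\varepsilon^{(1-q)/2}),\qquad\|g\|_\Gamma=O_P(\varepsilon).$$

**Step 3: the upper bound.** An error requires $|g|\ge c|t|$. With high probability this does not happen off the tube. On the tube it implies

$$|g(z,0)|\ge c|t|/2\qquad\text{or}\qquad|g(z,t)-g(z,0)|\ge c|t|/2.$$

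The first event has probability $O(\|g\|_\Gamma)$. Put $k=2/(1-q)$. By the inequalities of Markov and Hardy, the second has probability $O(\|\nabla g\|_{L^k}^k)$. The assumption on $q$ says that $m-1\ge dq/2$, so $H^{m-1}\subset L^k$. Therefore $R(f)\lesssim\|g\|_\Gamma+\|g\|^k=O_P(\varepsilon)$.

**Step 4: the lower bound.** Suppose $|t|>\varepsilon$. If $u\ge u_0/2$, then $\alpha\lesssim\alpha_0$. Otherwise $\varepsilon\alpha\lesssim(\alpha-\alpha_0)(u_0-u)$. Since $E\alpha_0\lesssim\varepsilon^{-q}$, Step 2 gives $P_n[\alpha1\{|t|>\varepsilon\}]=O_P(\varepsilon^{-q})$.

The function $\Psi$ of Lemma 4 has $\|\Psi\|_*=O_P(\ell^{-s})$. Therefore

$$P_n[\alpha Y\Psi]=\langle g,\Psi\rangle+P_n[\alpha_0Y\Psi]-G(\Psi)=O_P(\varepsilon^{-q}).$$

The two bounds together give $P_n\alpha=O_P(\varepsilon^{-q})$.

On the other hand, suppose that $R(f)\le\eta\varepsilon$ and $\|g\|\le\varepsilon^{(1-q)/2}/\kappa$. Lemma 6 with $f_0=f_q$ and $\delta=\kappa\varepsilon$ gives $P_n\alpha\ge c_1M^{-q-1}(\kappa\varepsilon)^{-q}$. Taking $\kappa$ small makes $\limsup_nP(R(f)\le\eta\varepsilon)$ arbitrarily small. ∎

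### Proof of Theorem 2

We use Lemma 6 with $\varepsilon=\varepsilon_1$ and $f_0=0$.

**Part (1).** For $q>1$, comparison with $f^\sharp/\|f^\sharp\|$ and (A.3) give $P_n(Y\hat f_q)^{-q}=O_P(\varepsilon^{1-q})$. If $R(\hat f_q)\le\eta\varepsilon$, Lemma 6 bounds the same average below by $c_1M^{-q}(\kappa\varepsilon)^{1-q}$. For small $\kappa$ this has arbitrarily small limiting probability.

Now let $f=\beta_0+h$ be an SVM solution for any $\lambda\ge0$, with $\beta_0=0$ if there is no intercept. Suppose that $R(f)\le\eta\varepsilon$, so that $h\ne0$ for large $n$. Put $\gamma=1/\|h\|$. The function $f^\sharp/\varepsilon$ has zero hinge loss, so $\gamma\ge\varepsilon/\|f^\sharp\|$. Thus $\gamma\ge M\kappa\varepsilon$ for all $\lambda$, except on an event whose probability is small when $\kappa$ is small. Lemma 6, applied to $\gamma f$ with $\delta=\min(\gamma/M,\delta_0)$, gives

$$P_n(Yf<1)\gtrsim\min(\gamma,1).\tag{A.8}$$

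For $\lambda=0$ the left side is zero, a contradiction.

**Part (2).** Let $\pi=P(Y=-1)\le1/2$. The constants in (A.8) and below do not depend on $\pi$, $\kappa$ or $\lambda$. For $\lambda>0$ there are weights $\alpha_i\in[0,1]$, equal to one where $Yf<1$ and to zero where $Yf>1$, such that $2\lambda h=P_n[\alpha YK(X,\cdot)]$. With an intercept, we also have $P_n[\alpha Y]=0$.

Put $W=P_n\alpha$. Then $W\gtrsim\min(\gamma,1)$ by (A.8). Also $2\lambda\|h\|^2=P_n[\alpha Yf]\le W$, so

$$P_n[\alpha|t|]=2\lambda\langle h,t\rangle\le\|t\|\gamma W.$$

The negative class carries weight at least $c_3W$. With an intercept, $c_3=1/2$. Without one, this holds because $K$ lies between positive constants on $\mathcal X\times\mathcal X$ and $f$ is not positive on all of $\mathcal X$.

By Markov's inequality, weight at least $c_3W/2$ lies on negative points with $|t|\le C\gamma$. Chernoff's bound on a dyadic grid gives $P_n(Y=-1,|t|\le C\gamma)\lesssim\pi\min(\gamma,1)$ for all $\gamma\ge M\kappa\varepsilon$, with high probability. Hence $\min(\gamma,1)\lesssim\pi\min(\gamma,1)$, which is false for small $\pi$. ∎

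### Proof of Theorem 3

Let $f$ minimize (2.1), with $\Lambda=1$ if $q<1$ and $\Lambda=\log n$ if $q=1$. The objective at $t$ is $O_P(1)$, so $\|f\|=O_P(1)$. By (2.2), the measure

$$\mu(S)=P_n[\alpha|t|1_S]$$

has total mass $\langle f,t\rangle=O_P(1)$. We work on an event of probability arbitrarily close to one on which all $O_P(1)$ quantities below are bounded.

Choose $\gamma\in(0,1)$ with $\gamma\le\nu-1$ and $q\gamma>1-q$. Then $f$ is bounded in $C^{1,\gamma}$. Let $a=f|_\Gamma$, and let $v$ be the projection of $f$ onto $\mathcal H_0^\perp$, so that $\|a\|_{H^s}\lesssim\|v\|$.

**Step 1: the trace has small norm.** Put $\vartheta=n^{-1/(2d)}$. With high probability, every point in the closure of either half of the tube is within $\vartheta$ of a sample point of that class. Since $f$ separates the sample,

$$\|a\|_\infty\lesssim\vartheta,\qquad f(z,\sqrt\vartheta)-f(z,-\sqrt\vartheta)\ge-C\vartheta.$$

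By the mean value theorem and Hölder continuity, $\partial_tf\ge-C\vartheta^{\gamma/2}$ for $|t|\le\sqrt\vartheta$. Lemma 2, with $1+d/2<\theta+1/2<m$, gives $\|v\|_{C^1}\lesssim n^{-c}$. Here and below, $c>0$ is small.

Let $\zeta=n^{-c}$ if $q<1$ and $\zeta=1/\Lambda$ if $q=1$. Put $S=\{|t|\le\sqrt\vartheta,\ |a(z)|>\zeta|t|\}$. The preceding bounds give $Yv\le u1_S+C\zeta|t|$ at every sample point. By (2.2),

$$\|v\|^2=P_n[\alpha Yv]\lesssim\zeta+P_n[\alpha u1_S].$$

For any set $S'$, Hölder's inequality and the bound on $\mu$ give

$$P_n[\alpha u1_{S'}]\lesssim\big(\Lambda^{-1}P_n[|t|^{-q}1_{S'}]\big)^{1/(q+1)}.\tag{A.9}$$

If $q<1$, then $P_n[|t|^{-q}1_S]=O_P(\vartheta^{(1-q)/2})$. Thus $\|v\|$ is polynomially small.

If $q=1$, split $S$ into three parts.

- *The part $|t|\le\varepsilon_1$.* By (2.2) and (A.3), $P_n\alpha\le\langle f,f^\sharp\rangle/\varepsilon_1\lesssim1/\varepsilon_1$. Since $\alpha u=(\alpha/\Lambda)^{1/2}$, Cauchy–Schwarz bounds the contribution to $P_n[\alpha u1_S]$ by $C\Lambda^{-1/2}$.
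- *The part $\varepsilon_1<|t|\le\varepsilon_1\Lambda^3$.* Its contribution to $P_n[|t|^{-1}1_S]$ is $O_P(\log\Lambda)$.
- *The layers $\delta<|t|\le2\delta$, with $\delta=2^j\varepsilon_1\Lambda^3$.* By Lemma 5, the fraction of $\ell(\varepsilon_1)$-cells with $\sup_Q|a|>\delta/\Lambda$ is $O(\varepsilon_1^2\Lambda^4/\delta^2)$. By Chernoff's bound, every $Q\times[-2\delta,2\delta]$ holds $O(\delta/\varepsilon_1)$ sample points. The total contribution to $P_n[|t|^{-1}1_S]$ is therefore $O(\Lambda^{-2})$.

Applying (A.9) to the last two parts gives $\|v\|^2\lesssim(\log\Lambda/\Lambda)^{1/2}$. In summary, for large $n$,

$$\|a\|_{H^s}\le r_n,\qquad r_n=n^{-c}\ \text{ if }q<1,\qquad r_n=\Lambda^{-1/5}\ \text{ if }q=1.$$

It remains to prove $R(f)\lesssim\varepsilon$, where $\varepsilon=\varepsilon_1r_n^{1/2}$.

**Step 2: a finite net.** We use a weighted version of the usual covering argument for margins (Anthony and Bartlett, 1999). Put $\tau=(\varepsilon/\Lambda)^{1/(1+q)}$. On the tube,

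$$f=a+tB,\qquad B(z,t)=\int_0^1(\partial_tf)(z,\theta t)\,d\theta.$$

Dilation by $\theta\le1$ in one variable has Sobolev operator norm $O(\theta^{-1/2})$, so $\|B\|_{H^{m-1}}\lesssim1$.

For $k>j/2$, the unit ball of $H^k$ on a bounded smooth $j$-dimensional domain or manifold has sup-norm metric entropy $O(\delta^{-j/k})$ at precision $\delta$ (Birman and Solomjak, 1967). Approximate $a$ within $\varepsilon$, $B$ within $\tau$, and $f$ off the tube within $\tau t_0$. We obtain a deterministic family containing some $\bar f$ with

$$|f-\bar f|\le w:=\varepsilon+\tau|t|\quad\text{on }\mathcal X.$$

The logarithm of its size is at most a constant times $(r_n/\varepsilon)^{(d-1)/s}+\tau^{-d/(m-1)}$.

The first term is at most $n\varepsilon$, because $\varepsilon_1^{-(d-1)/s}=n\varepsilon_1$ and $s<d-1$. For small $c$ the second is also $O(n\varepsilon)$, provided that

$$1+q>\frac{ds}{(d-1)(m-1)}=\frac d{d-1}\Big(1+\frac1{2\nu+d-2}\Big).$$

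For $d\ge5$ the right side is below $3/2$, and $q>1/2$. For $d=4$ it is below $5/3$, and $q>1/\nu>2/3$. So the proviso holds.

To each $\bar f$ we attach the $O(\log^2n)$ sets defined by the thresholds on $Y\bar f$, $|\bar f|$ and $|t|$ used below. Bernstein's inequality and a union bound give, with high probability, $P(S')\lesssim P_n(S')+\varepsilon$ and $P_n(S')\lesssim P(S')+\varepsilon$ for all these sets. We call this *transfer*. Each use of it raises a threshold on $f$ by $2w$.

**Step 3: reduction to slopes.** Transfer gives $R(f)\lesssim\varepsilon+P_n(u\le2w)$. Put $\delta_1=\Lambda\varepsilon^q$ and $\theta_0=\varepsilon/\delta_1$.

If $u\le4\tau|t|$, or if $u\le4\varepsilon$ and $|t|>\delta_1$, then $\alpha|t|\gtrsim1/\varepsilon$. By the bound on $\mu$, such points have empirical mass $O(\varepsilon)$. All other points with $u\le2w$ satisfy $|f|\le4\varepsilon$ and $|t|\le\delta_1$. In this layer $w\le2\varepsilon$ for large $n$, so a second transfer gives

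$$R(f)\lesssim\varepsilon+P(|f|\le8\varepsilon,\ |t|\le\delta_1).$$

Let $b(z)=\partial_tf(z,0)$. Since $\delta_1^\gamma=o(\theta_0)$, the normal through $z$ meets the last event in a set of length $O(\varepsilon/\max(b(z),\theta_0))$. It therefore suffices to show

$$\sum_\theta\theta^{-1}\operatorname{area}\{b\le\theta\}\lesssim1,\tag{A.10}$$

where $\theta$ runs over the dyadic values between $\theta_0$ and a small constant.

**Step 4: small slopes are rare.** Let $\delta$ be dyadic with $\varepsilon/\theta\le\delta\le\theta^{1/\gamma}$. If $b(z)\le\theta$, choose a side of $\Gamma$ on which $Ya(z)\le0$. On that side, $Yf(z,t)\le C\theta\delta$ for $\delta/2<|t|\le\delta$. Also $w\lesssim\theta\delta$ there, since $\tau\lesssim\theta_0$. Transfer and the definition of $\mu$ give

$$\delta\operatorname{area}\{b\le\theta\}\lesssim\varepsilon+P_n(\delta/2<|t|\le\delta,\ u\le C'\theta\delta)\lesssim\varepsilon+\Lambda\theta^{q+1}\delta^q\mu(\delta/2<|t|\le\delta).$$

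If $q<1$, take $\delta$ of order $\theta^{1/\gamma}$. This is allowed because $q\gamma>1-q$ implies $\varepsilon=o(\theta_0^{1+1/\gamma})$. The summand in (A.10) is then $O(\varepsilon\theta^{-1-1/\gamma}+\theta^{q-(1-q)/\gamma})$, and the sum is bounded.

If $q=1$, the number of dyadic values in $[\varepsilon^{1/2},\varepsilon^{1/4}]$ has order $\Lambda$. One of them therefore satisfies $\mu(\delta/2<|t|\le\delta)\lesssim1/\Lambda$. With this $\delta$ the summand is $O(\varepsilon^{1/2}/\theta+\theta)$. Since $\theta_0=1/\Lambda$, the sum is again bounded. This proves (A.10) and the theorem. ∎

## References

Anthony, M. and Bartlett, P. (1999), *Neural Network Learning: Theoretical Foundations*, Cambridge University Press.

Birman, M. Š. and Solomjak, M. Z. (1967), "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, 2, 295–317.

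Cui, H., Loureiro, B., Krzakala, F., and Zdeborová, L. (2023), "Error scaling laws for kernel classification under source and capacity conditions," arXiv:2201.12655.

Dupont, T. and Scott, R. (1980), "Polynomial approximation of functions in Sobolev spaces," *Mathematics of Computation*, 34, 441–463.

Fan, J. and Xiang, D.-H. (2019), "Comparison theorems on large-margin learning," arXiv:1908.04470.

Hall, P., Marron, J. S., and Neeman, A. (2005), "Geometric representation of high dimension, low sample size data," *Journal of the Royal Statistical Society, Series B*, 67, 427–444.

Huang, H. and Yang, Q. (2019), "Large dimensional analysis of general margin based classification methods," arXiv:1901.08057.

Ji, Z., Dudík, M., Schapire, R. E., and Telgarsky, M. (2020), "Gradient descent follows the regularization path for general losses," *Conference on Learning Theory*; arXiv:2006.11226.

Mammen, E. and Tsybakov, A. B. (1995), "Asymptotical minimax recovery of sets with smooth boundaries," *The Annals of Statistics*, 23, 502–524.

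Marron, J. S., Todd, M., and Ahn, J. (2007), "Distance-weighted discrimination," *Journal of the American Statistical Association*, 102, 1267–1271.

Paccolat, J., Spigler, S., and Wyart, M. (2021), "How isotropic kernels perform on simple invariants," arXiv:2006.09754.

Schaback, R. (1999), "Improved error bounds for scattered data interpolation by radial basis functions," *Mathematics of Computation*, 68, 201–216.

Taylor, M. E. (2011), *Partial Differential Equations II*, 2nd edition, Springer.

Triebel, H. (1983), *Theory of Function Spaces*, Birkhäuser.

Wang, B. and Zou, H. (2015), "Another look at DWD: thrifty algorithm and Bayes risk consistency in RKHS," arXiv:1508.05913.

Wang, K. A., Chatterji, N. S., Haque, S., and Hashimoto, T. (2022), "Is importance weighting incompatible with interpolating classifiers?" *International Conference on Learning Representations*.
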